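\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Med}{Med}

\begin{document}

\begin{center}
{\Large Concentration of smooth norms of random vectors with independent coordinates under a single moment condition}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider linear combinations of vectors of a Banach space whose coefficients are independent and centered, with a bounded ratio of the $L^r$-norm to the $L^1$-norm. Suppose that the norm is uniformly smooth of power type and that $r$ exceeds an explicit threshold depending on the space. We prove that the tail of the deviation of the norm from its median is bounded, up to dimension-free constants, by a fixed power of the largest tail of a norm-one linear functional. Nothing else is assumed about the distributions. For $\ell_s$, $2\le s<\infty$, such an estimate holds if and only if $r>s^2/(s-1)$. Under the same assumptions, the $\psi_p$-norm of the deviation is controlled by the $\psi_p$-norms of linear functionals, for every $p>0$. Without smoothness we obtain the tail estimate with an additive error, an arbitrarily small fraction of the mean norm, whenever $r$ exceeds the cotype index of the space. In every infinite-dimensional space this condition is also necessary.
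\end{abstract}

{\it 2020 Mathematics Subject Classification: 60E15, 60B11, 46B09}.

{\it Key words: Concentration inequalities, Weak and strong tails, Uniform smoothness, Cotype, $p$-sub-exponential random variables.}

\section{Introduction and results}

A norm of a Gaussian vector fluctuates no more than the worst linear functional that it dominates. A few particular norms keep this property for much larger classes of distributions. The best known case is the Euclidean norm of a vector with independent normalized sub-Gaussian coordinates, or of its linear image; see \cite[Th.~3.1.1]{Ver} and \cite{RV}. This was extended in \cite{GSS,Sam} to $p$-sub-exponential coordinates with $p\le2$, that is, to variables for which
$$
\|X\|_{\psi_p}=\inf\{u>0:\ \E\exp(|X/u|^p)\le2\}
$$
is finite; see also \cite{SL}. Zajkowski \cite{Zaj} proved a dimension-free $\psi_p$-estimate for the norm $|x|_p=(\sum_i|x_i|^p)^{1/p}$, $p\ge2$, and infinitely divisible coordinates were treated in \cite{HMR}. The proofs for $p$-sub-exponential coordinates use the fact that a power of the norm is a quadratic form or a sum of independent terms.

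Our purpose is to find the geometric reason for such results. It turns out that they extend to all sufficiently smooth norms, and that one finite moment can replace exponential integrability. Some assumption on the norm is needed.

\begin{exa}\label{spike}
We call a symmetric variable an $(L,\pi)$-{\it variable} if its absolute value is $L>1$ with probability $\pi$ and is $1$ otherwise. Let $X=(X_i)_{i\le n}$ consist of independent $(\sqrt{\ln n},1/n)$-variables. They are sub-Gaussian uniformly in $n$, and so are the sums $\sum_ia_iX_i$ with $|a|_2\le1$. The probability that $|X|_\infty=1$ tends to $1/e$. Hence, for any $\delta>0$, the almost Euclidean norm $|X|_2+\delta|X|_\infty$ has fluctuations of order at least $\delta\sqrt{\ln n}$.
\end{exa}

Let $E$ be a real Banach space and $r\ge2$. Throughout, $X_1,\dots,X_n$ are independent real random variables such that
\begin{equation}\label{mom}
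\E X_i=0,\qquad \|X_i\|_{L^r}\le K\|X_i\|_{L^1}.
\end{equation}
For $v_0,\dots,v_n\in E$ we put
$$
S=v_0+\sum_{i=1}^nX_iv_i,\qquad M=\E\|S-v_0\|,
$$
and we define the {\it weak tail}
$$
W(t)=\sup_{f\in E^*,\ \|f\|\le1}\Pb\big(|f(S-v_0)|>t\big).
$$
By $\eps=(\eps_i)$ we denote independent random signs, independent of all other variables. The space $E$ has {\it cotype} $s\in[2,\infty)$ if
$(\sum_j\|u_j\|^s)^{1/s}\le C_s\E\|\sum_j\eps_ju_j\|$
for all finite sequences $(u_j)$. The {\it cotype index} $s_E\in[2,\infty]$ is the infimum of such $s$. Our first result uses only cotype.

\begin{thm}\label{cot}
Let $E$ have cotype $s$ and let (\ref{mom}) hold with $r>s$. If $0<\eta<1-s/r$ and $\delta>0$, then for all $t>0$
$$
\Pb\Big(\big|\|S\|-\E\|S\|\big|>\delta M+Ct\Big)\le C\,W(t)^\eta,
$$
where $C$ depends only on $r,K,s,C_s,\eta,\delta$.
\end{thm}

By Example \ref{spike}, the term $\delta M$ cannot be omitted in general. We say that $E$ is {\it $(1+\theta)$-smooth}, $0<\theta\le1$, if its norm has a derivative $J(u)\in E^*$ at every $u\ne0$ and
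$$
\|J(u)-J(w)\|\le D\|u-w\|^\theta\quad\text{whenever }\|u\|=\|w\|=1.
$$
This is equivalent to uniform smoothness of power type $1+\theta$; see \cite[Ch.~IV.5]{DGZ}. Such spaces have finite cotype. They include $L^s$ and the Schatten classes for $1<s<\infty$ \cite{BCL}, and every superreflexive space has an equivalent norm of this kind \cite{Pis}. We can now state our main result.

\begin{thm}\label{main}
Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $E$ is $(1+\theta)$-smooth and has cotype $s$, and $r_*=s(1+1/\theta)$;
\item[(b)] $E$ is an $L^s$-space with $2\le s<\infty$, and $r_*=s^2/(s-1)$.
\end{itemize}
Let (\ref{mom}) hold with $r>r_*$ and let $0<\eta<1-r_*/r$. Then for all $t>0$
\begin{equation}\label{conc}
\Pb\Big(\big|\|S\|-\Med\|S\|\big|>Ct\Big)\le C\,W(t)^\eta,
\end{equation}
where $C$ depends only on $r,K,s,\eta$ and, in case (a), on $C_s,\theta,D$.
\end{thm}

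The weak tail is the natural benchmark here, because $\|\lambda u+z\|-\lambda\to J(u)(z)$ as $\lambda\to\infty$ for a unit vector $u$. The conditions on $r$ in both theorems are sharp in the following sense.

\begin{pro}\label{sharp}
Consider the sums $S$ with $v_0=0$ and with i.i.d.\ symmetric coefficients satisfying (\ref{mom}) with $K=2$.
\begin{itemize}
\item[(i)] Let $E$ be infinite-dimensional. If $\Pb(\|S\|>C(M+t))\le CW(t)^\eta$ for some $C,\eta>0$, all these sums and all $t>0$, then $r>s_E$ and $\eta\le1-s_E/r$.
\item[(ii)] If $E=\ell_s$, $2\le s<\infty$, and $r\le s^2/(s-1)$, then there are no $C,\eta>0$ for which (\ref{conc}) holds for all these sums.
\item[(iii)] For any $2\le s<\infty$ and $0<\theta\le1$ there is a $(1+\theta)$-smooth space of cotype $s$ in which the conclusion of (ii) holds for every $r<s(1+1/\theta)$.
\end{itemize}
\end{pro}

Thus the comparison of weak and strong tails determines the cotype index, and in $\ell_2$ an estimate of the form (\ref{conc}) holds exactly when $r>4$. For moments and Orlicz norms we obtain the following.

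\begin{cor}\label{orl}
Let $E$ and $X_i$ be as in Theorem \ref{main}, and let $A>r/(r-r_*)$. For all $q\ge1$ and $p>0$,
\begin{align}
\big\|\|S\|-\E\|S\|\big\|_{L^q}&\le C\sup_{\|f\|\le1}\|f(S-v_0)\|_{L^{Aq}},\label{Lq}\\
\big\|\|S\|-\E\|S\|\big\|_{\psi_p}&\le C'\sup_{\|f\|\le1}\|f(S-v_0)\|_{\psi_p}.\label{psi}
\end{align}
Apart from $r$, $K$ and the geometric parameters of $E$, the constant $C$ depends only on $A$, and $C'$ only on $p$.
\end{cor}

\begin{rem}
Let $1<p<\infty$, $p'=p/(p-1)$ and $K_p=\max_i\|X_i\|_{\psi_p}$. Take $E=\ell_p^n$ and assume (\ref{mom}) with $r>r_*$. The standard scalar bound $\|\sum_ia_iX_i\|_{\psi_p}\le C(p)K_p|a|_{\min\{2,p'\}}$ and (\ref{psi}) give
$$
\big\||X|_p-\E|X|_p\big\|_{\psi_p}\le C(p,r,K)\,K_p\,n^{\max\{1/p-1/2,\,0\}}.
$$
For centered coordinates satisfying (\ref{mom}), this recovers the main theorem of \cite{Zaj} up to the form of the constant. For $1<p<2$ it improves the factor $n^{1/(2p)}$ obtained there.
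\end{rem}

Let us compare our results with those known for arbitrary norms. Bounded coordinates are covered by the work of Talagrand \cite{Tal} and of Dilworth and Montgomery-Smith \cite{DMS}. For general sub-Gaussian coordinates and convex Lipschitz functions there is a logarithmic loss, determined by Huang and Tikhomirov \cite{HT}.

The closest work is that of Lata{\l}a and Strzelecka \cite{LS}. For $v_0=0$ they proved
$$
(\E\|S\|^q)^{1/q}\le C_1\E\|S\|+C_2\sup_{\|f\|\le1}\|f(S)\|_{L^q},
$$
and a related upper tail bound, under the regularity condition $\|X_i\|_{L^{2q}}\le\alpha\|X_i\|_{L^q}$ for {\it all} $q\ge2$. They asked when one can take $C_1=1$. Strzelecka, Strzelecki and Tkocz \cite{SST} showed that one can for symmetric variables with log-concave tails, but that regularity alone does not suffice in $\ell_\infty^n$. It does suffice in every $(1+\theta)$-smooth space. Indeed, regularity implies (\ref{mom}) for every $r$, and by \cite[Lem.~4.1]{LS} it allows us to replace $Aq$ by $q$ in (\ref{Lq}) for $q\ge2$.

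Cotype was used in \cite{Lat} to compare weak and strong moments of unconditional log-concave vectors. Smoothness is the usual assumption in martingale inequalities such as those of \cite{Pin,MF}. They involve the strong variance $\sum_i\E\|X_iv_i\|^2$, which for $|X|_2$ has order $n$, while the weak variance has order one.

In Section \ref{sec2} we estimate the contribution of the large coordinates by means of the weak tail. In Section \ref{sec3} we show that the derivative of a smooth norm puts little weight on these coordinates, and we deduce the results.

\section{Weak tails and large coordinates}\label{sec2}

Omitting zero variables and rescaling the $v_i$, we assume that $\E|X_i|=1$. We also replace $E$ by the span of $v_0,\dots,v_n$. We fix $t>0$ and $q$ such that
$$
W(t)\le e^{-q}.
$$
It suffices to prove both theorems with $Ce^{-\eta q}$ on the right-hand side; if $W(t)=0$, we then let $q\to\infty$. We may therefore assume that $q$ exceeds any given constant. Constants $C,c>0$ may change from line to line. They depend on the parameters listed in the theorems and on auxiliary exponents, but never on $n,t,q$, the vectors $v_i$ or the truncation level $L$ used below.

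For $a\in\R^n$ let
$$
|a|_{(q)}=\sup\{\langle a,z\rangle:\ |z|_\infty\le1,\ |z|_2^2\le q\}=\min_{b\in\R^n}\big(|b|_1+\sqrt q\,|a-b|_2\big).
$$
This norm is nondecreasing in each $|a_i|$, and $|a|_{(\lambda q)}\ge\sqrt\lambda\,|a|_{(q)}$ for $0<\lambda\le1$. Montgomery-Smith \cite{MS} proved that, for a universal $c_0\in(0,1)$ and all $q>0$,
\begin{equation}\label{MS}
\Pb\Big(\sum_i\eps_ia_i\ge c_0|a|_{(q)}\Big)\ge c_0e^{-q/c_0}.
\end{equation}
For $y\in\R^n$ and $f\in E^*$ we write
$$
[y,f]=\big|(y_if(v_i))_{i=1}^n\big|_{(q)}.
$$
Let $\one=(1,\dots,1)$. The second formula for $|a|_{(q)}$ shows that, for any random vector $Y$,
\begin{equation}\label{L2}
\big\|[Y,f]\big\|_{L^2}\le[\one,f]\max_i\|Y_i\|_{L^2}.
\end{equation}
The first lemma is a known form of convex concentration; compare \cite{DMS} and \cite[Sec.~13]{Tal}.

\begin{lem}\label{tal}
Let $G:\R^n\to\R$ be a supremum of affine functions whose gradients $a$ satisfy $|a|_{(q)}\le u$. If $Y$ has independent coordinates in $[-1,1]$, then
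$\Pb(|G(Y)-\E G(Y)|>5u)\le2e^{-q}$.
\end{lem}
\begin{proof}
Replace each gradient $a$ by $a-b$, where $b$ attains the minimum above. The new supremum $\tilde G$ is convex and $(u/\sqrt q)$-Lipschitz, and $|G-\tilde G|\le u$ on $[-1,1]^n$. Talagrand's inequality, in the form of \cite[Cor.~3]{Samson}, states that $\Pb(|F(Y)-\E F(Y)|>x)\le2e^{-x^2/8}$ for convex $1$-Lipschitz $F$. Hence $\Pb(|\tilde G(Y)-\E\tilde G(Y)|>3u)\le2e^{-q}$.
\end{proof}

\begin{lem}\label{weak}
Let $0<\eta<1$ and $\|f\|\le1$. Then
\begin{gather}
\Pb\Big(\Big|\sum_i\eps_iX_if(v_i)\Big|>Ct\Big)\le3e^{-q},\label{w1}\\
\Pb\big([X,f]>Ct\big)\le Ce^{-\eta q},\label{w2}\\
[\one,f]\le Ct.\label{w3}
\end{gather}
\end{lem}
\begin{proof}
Put $a_i=f(v_i)$, $Z=\sum_ia_iX_i$ and $\sigma=\|Z\|_{L^2}\le K|a|_2$. By symmetrization and the inequalities of Jensen and Khinchin,
$\E|Z|\ge\frac12\E|\sum_i\eps_ia_i|\ge\sigma/(3K)$.
Since we may assume $e^{-q}<1/(36K^2)$, the Paley--Zygmund inequality gives $\sigma\le6Kt$.

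Let $Z_I=\sum_{i\in I}a_iX_i$. The variable $Z-Z_I$ is independent of $Z_I$, and $|Z-Z_I|\le2\sigma$ with probability at least $3/4$. Thus $\Pb(|Z_I|>t+2\sigma)\le\frac43e^{-q}$. For fixed signs the sum in (\ref{w1}) equals $Z_I-Z_{I^c}$ for some $I$, so (\ref{w1}) follows.

Next apply (\ref{MS}), conditionally on $X$, with $c_0(1-\eta)q$ in place of $q$. If $[X,f]$ exceeds a large multiple of $t$, then the event in (\ref{w1}) has conditional probability at least $c_0e^{-(1-\eta)q}$. This proves (\ref{w2}).

Finally, $\E[X,f]\ge[\one,f]$ by Jensen's inequality applied to $(|X_i|)$. By (\ref{L2}) and the Paley--Zygmund inequality, $[X,f]\ge\frac12[\one,f]$ with probability at least $1/(4K^2)$. For large $q$, this and (\ref{w2}) give (\ref{w3}).
\end{proof}

Let $\|\cdot\|_\circ\le\|\cdot\|$ be a seminorm on $E$ of cotype $s$, and let $B_\circ$ be the set of linear functionals dominated by it. Define
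$$
R(y)=\E\Big\|\sum_i\eps_iy_iv_i\Big\|_\circ,\qquad N(y)=R(y)+\sup_{f\in B_\circ}[y,f].
$$
Both are seminorms on $\R^n$, nondecreasing in each $|y_i|$. Symmetrization and Jensen's inequality give $R(\one)\le2M$. The first half of the next proof goes back to Maurey and Pisier \cite{MP}, and the second half follows \cite[Prop.~3.1]{LS}.

\begin{lem}\label{mean}
Let $\gamma>0$ and $L\ge1$. Let $Y_i$ be independent, with $\Pb(|Y_i|>u)\le C\max\{u,L\}^{-s(1+\gamma)}$ for all $u\ge0$. Then
$$
\E R(Y)\le CL^{-\gamma}M,\qquad \E N(Y)\le C(L^{-\gamma}M+t).
$$
\end{lem}
\begin{proof}
Let $I_1,\dots,I_m$ be a partition of $\{1,\dots,n\}$. Applying cotype to the vectors $\sum_{i\in I_j}\eps_iv_i$ and averaging, we get $(\sum_jR(\one_{I_j})^s)^{1/s}\le C_sR(\one)$. If the indices are assigned to the classes independently and uniformly, it follows that $\E R(\one_{I_1})\le Cm^{-1/s}M$. By monotonicity, $\E R(\one_I)\le C\pi^{1/s}M$ for any random set $I$ that contains the indices independently with probabilities at most $\pi$. Therefore
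$$
\E R(Y)\le\int_0^\infty\E R(\one_{\{i:\,|Y_i|>u\}})\,du\le CM\int_0^\infty\max\{u,L\}^{-1-\gamma}du\le CL^{-\gamma}M.
$$

Since $s(1+\gamma)>2$, we have $\|Y_i\|_{L^2}\le A$ for a constant $A$. By (\ref{w3}) we can take $u=Ct$ with $A[\one,f]\le u$ for all $f\in B_\circ$. Put
$$
\varphi(x)=\sup_{|z|\le1}\Big(xz-\frac{uz^2}{2q}\Big).
$$
Then $[Y,f]\le u/2+\sum_i\varphi(Y_if(v_i))$. The function $\varphi$ is $1$-Lipschitz, vanishes at zero and satisfies $\varphi(x+y)\le|x|+qy^2/(2u)$. With $a_i=f(v_i)$ and the minimizing $b$, we obtain
$$
\E\sum_i\varphi(Y_ia_i)\le A|b|_1+\frac{qA^2|a-b|_2^2}{2u}\le A|a|_{(q)}\le u.
$$
Symmetrization and the contraction principle \cite[Th.~4.12]{LT} now give
$$
\E\sup_{f\in B_\circ}[Y,f]\le\frac{3u}2+2\E\sup_{f\in B_\circ}\Big|\sum_i\eps_i\varphi(Y_if(v_i))\Big|\le\frac{3u}2+4\E R(Y).\qedhere
$$
\end{proof}

The next lemma compares a product measure with one that has heavier tails. Its proof uses Talagrand's induction method \cite[Sec.~2 and 3]{Tal}.

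\begin{lem}\label{del}
Let $\mu_i,\nu_i$ be probability measures on $[0,\infty)$, and let $w_i\ge1$ be Borel functions with $d\nu_i=w_i\,d\mu_i$ on $(0,\infty)$. Put $\mu=\bigotimes_i\mu_i$ and $\nu=\bigotimes_i\nu_i$. Let $A\subset[0,\infty)^n$ be a Borel set that is stable under replacing coordinates by zero, and let
$$
D_A(y)=\min\Big\{\prod_{i\in I}w_i(y_i):\ I\subset\{1,\dots,n\},\ y\one_{I^c}\in A\Big\}.
$$
Then $\int D_A\,d\mu\le1/\nu(A)$, where $\min\emptyset=1/0=\infty$.
\end{lem}
\begin{proof}
The case $n=0$ is trivial. In the induction step we may assume $\nu(A)>0$. Let primes refer to the first $n-1$ coordinates. The sections $A_z=\{y':(y',z)\in A\}$ are contained in $A_0$. Thus $g(z)=\nu'(A_z)/\nu'(A_0)$ lies in $[0,1]$, and $g(0)=1$. We can either keep or delete the last coordinate, so
$$
D_A(y',z)\le\min\{D_{A_z}(y'),\,w_n(z)D_{A_0}(y')\}.
$$
The function $h=\min\{1/g,w_n\}$ satisfies $h=hg+h(1-g)\le1+w_n(1-g)$. By the induction hypothesis and the equality $g(0)=1$,
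$$
\nu'(A_0)\int D_A\,d\mu\le\int h\,d\mu_n\le2-\int g\,d\nu_n\le\Big(\int g\,d\nu_n\Big)^{-1}.
$$
It remains to note that $\nu(A)=\nu'(A_0)\int g\,d\nu_n$.
\end{proof}

We write $X_i^L=X_i\one_{\{|X_i|>L\}}$ and $X^L=(X_i^L)_{i\le n}$.

\begin{pro}\label{key}
Let $\gamma,\eta>0$ satisfy $s(1+\gamma)<r(1-\eta)$. There is a constant $L_*$ such that, for all $L\ge L_*$,
\begin{equation}\label{k1}
\Pb\big(N(X^L)>C(L^{-\gamma}M+t)\big)\le2e^{-\eta q}.
\end{equation}
Moreover, let $\zeta_i$ be a Borel function of $X_i^L$ with $|\zeta_i|\le2|X_i^L|$, and let $V=\sum_i(\zeta_i-\E\zeta_i)v_i$. Then
\begin{equation}\label{k2}
\E\|V\|_\circ\le CL^{-\gamma}M,\qquad\Pb\big(\|V\|_\circ>C(L^{-\gamma}M+t)\big)\le Ce^{-\eta q}.
\end{equation}
\end{pro}
\begin{proof}
Define $\beta\in(\eta,1)$ by $r(1-\beta)=s(1+\gamma)$. Let $\mu_i$ be the law of $|X_i^L|$. Put $T_i(x)=\Pb(|X_i|\ge x)$ and $w_i=T_i^{-\beta}$; on the $\mu_i$-null set where $T_i=0$, put $w_i=1$. Since $\Pb(T_i(|X_i|)\le z)\le z$, we have for $u\ge0$
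$$
\int_{(u,\infty)}w_i\,d\mu_i\le\frac{\Pb(|X_i|>\max\{u,L\})^{1-\beta}}{1-\beta}\le C\max\{u,L\}^{-s(1+\gamma)}.
$$
For large $L_*$ this is at most one. So there is a probability measure $\nu_i$ equal to $w_i\,d\mu_i$ on $(0,\infty)$, with its remaining mass at zero. By Lemma \ref{mean} and Markov's inequality, the set
$$
A=\{y\in[0,\infty)^n:\ N(y)\le C(L^{-\gamma}M+t)\}
$$
has $\nu(A)\ge1/2$. Lemma \ref{del} shows that, for $y$ outside a set of $\mu$-measure at most $2e^{-\eta q}$, there is $I\subset\{i:y_i>L\}$ such that
$$
y\one_{I^c}\in A,\qquad\prod_{i\in I}T_i(y_i)\ge e^{-\eta q/\beta}.
$$

Fix such $y$ and $I$, and let $\|f\|\le1$. Choose $\tau>0$ with $(1+\tau)\eta<\beta$. We may assume $L_*\ge2^{1/\tau}$, so that $T_i(y_i)^\tau\le1/2$ for $i\in I$. Consider the event that $\eps_iX_if(v_i)\ge y_i|f(v_i)|$ for all $i\in I$ and $\sum_{i\notin I}\eps_iX_if(v_i)\ge0$. For large $q$ its probability is at least
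$$
\frac12\prod_{i\in I}\frac{T_i(y_i)}2\ge\frac12e^{-(1+\tau)\eta q/\beta}>3e^{-q}.
$$
By (\ref{w1}), $\sum_{i\in I}y_i|f(v_i)|\le Ct$. As $f$ is arbitrary, $N(y\one_I)\le Ct$. The triangle inequality gives (\ref{k1}).

By symmetrization and Lemma \ref{mean}, $\E\|V\|_\circ\le4\E R(X^L)\le CL^{-\gamma}M$. If $V'$ is an independent copy of $V$, then
$$
\Pb\big(\|V\|_\circ>2\E\|V\|_\circ+2u\big)\le2\Pb\big(\|V-V'\|_\circ>2u\big)\le4\Pb\Big(\Big\|\sum_i\eps_i\zeta_iv_i\Big\|_\circ>u\Big).
$$
Given $X$, Lemma \ref{tal} bounds the last seminorm by $5N(\zeta)\le10N(X^L)$ with probability at least $1-2e^{-q}$. Now (\ref{k1}) yields (\ref{k2}).
\end{proof}

\section{Proofs of the results}\label{sec3}

From now on $N$ refers to the case $\|\cdot\|_\circ=\|\cdot\|$.

\begin{proof}[Proof of Theorem \ref{cot}]
Choose $\gamma>0$ with $s(1+\gamma)<r(1-\eta)$. For $L\ge L_*$ put $V=\sum_i(X_i^L-\E X_i^L)v_i$ and $U=S-V$. Then $\|U\|$ is a supremum of affine functions of $(X-X^L)/L$, with gradients $(Lf(v_i))_i$, $\|f\|\le1$. By Lemma \ref{tal}, (\ref{w3}) and (\ref{k2}), with probability at least $1-Ce^{-\eta q}$,
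$$
\big|\|S\|-\E\|S\|\big|\le\big|\|U\|-\E\|U\|\big|+\|V\|+\E\|V\|\le C(Lt+L^{-\gamma}M).
$$
It remains to choose $L$ with $CL^{-\gamma}\le\delta$.
\end{proof}

The proof of Theorem \ref{main} rests on two lemmas, in which we keep its assumptions. In case (b) we set $\theta=s-1$. Then $r_*=s(1+1/\theta)\ge4$ in both cases. We put $J(0)=0$, so that always $\|J(u)\|\le1$ and $J(u)(u)=\|u\|$.

\begin{lem}\label{hol}
There are Hilbertian seminorms $\|\cdot\|_u\le\|\cdot\|$, depending measurably on $u\in E$, such that for nonzero $u$ and $u+v$
$$
\|J(u+v)-J(u)\|\le C\Big(\frac{\|v\|_u}{\|u\|}+\Big(\frac{\|v\|}{\|u\|}\Big)^\theta\Big).
$$
\end{lem}
\begin{proof}
The assertion passes to subspaces, so we may work in the original space. In any normed space,
\begin{equation}\label{proj}
\Big\|\frac{w}{\|w\|}-\frac{u}{\|u\|}\Big\|\le\frac{2\|w-u\|}{\|u\|}.
\end{equation}
This settles case (a), with $\|\cdot\|_u=0$.

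In case (b) put $\|v\|_u^2=\int(|u|/\|u\|)^{s-2}v^2$ for $u\ne0$, and take the zero seminorm for $u=0$. H\"older's inequality gives $\|v\|_u\le\|v\|$. By homogeneity we assume $\|u\|=1$. Let $s'=s/(s-1)$ and $h(u)=|u|^{s-2}u$. Then $J(u)=h(u)/\|h(u)\|_{L^{s'}}$, and pointwise
$$
|h(u+v)-h(u)|\le C\big(|u|^{s-2}|v|+|v|^{s-1}\big).
$$
The $L^{s'}$-norm of $|v|^{s-1}$ is $\|v\|^{s-1}$. Since $1/s'=1/2+(s-2)/(2s)$, H\"older's inequality bounds the $L^{s'}$-norm of $|u|^{s-2}|v|$ by $\|v\|_u$. We conclude by applying (\ref{proj}) in $L^{s'}$.
\end{proof}

The second lemma says that (\ref{w2}) remains true for the random functional $J(S)$.

\begin{lem}\label{grad}
We have $\Pb([X,J(S)]>Ct)\le Ce^{-\eta q}$.
\end{lem}
\begin{proof}
Fix $\eta'\in(\eta,1-r_*/r)$. Choose $\tau>0$ so small that, with $\gamma=(1+2\tau)/\theta$,
$$
s(1+\gamma)<r(1-\eta'),\qquad2(2+2\tau)<r(1-\eta').
$$
Proposition \ref{key}, with $\eta'$ in place of $\eta$, then applies to the norm of $E$ with exponent $\gamma$. It also applies, with exponent $1+2\tau$, to every seminorm $\|\cdot\|_u$, since these have cotype $2$ with a universal constant.

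Let $L_0\ge2$ be a large constant and put $L_k=2^kL_0$. Let $\kappa>0$ be a small constant, chosen after $L_0$. If $t\ge\kappa M$, the lemma follows from (\ref{w3}), (\ref{k1}) and the inequality
$$
[X,J(S)]\le L_0[\one,J(S)]+N(X^{L_0}).
$$
Assume that $t<\kappa M$, and let $m\ge0$ be the largest integer with $L_m\le(M/t)^{\min\{\theta,1\}}$. Since $\max\{1/\theta,1\}\le1+\gamma$, we have
\begin{equation}\label{top}
\frac tM+\Big(\frac tM\Big)^\theta\le\frac2{L_m},\qquad L_m^{-1-\gamma}M\le Ct.
\end{equation}

{\it Step 1. Resampling the large coordinates.}
Independently for each $i$, extend $X_i$ to an i.i.d.\ sequence $X_i=X_{i,1},X_{i,2},\dots$ Let $Y_i^k$ be its first term of absolute value at most $L_k$. Consider the subsequence of all such terms. Whatever the value of $X_i^{L_k}$, this subsequence is conditionally i.i.d.\ with the law of $X_i$ given $|X_i|\le L_k$. It determines $Y_i^0,\dots,Y_i^k$. Consequently,
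\begin{equation}\label{ind}
(Y^0,\dots,Y^k)\ \text{ is independent of }\ X^{L_k}.
\end{equation}
Put
$$
U_k=\E(S\mid Y^k),\qquad V_k=S-U_k,\qquad J_k=J(U_k),\qquad J_{-1}=0.
$$
We have $X_i=Y_i^k+\zeta_i$, where
$$
\zeta_i=(X_i^{L_k}-Y_i^k)\one_{\{X_i^{L_k}\ne0\}},\qquad|\zeta_i|\le2|X_i^{L_k}|.
$$
By (\ref{ind}), conditionally on $Y^k$ the vector $V_k$ has the form considered in (\ref{k2}), and the seminorm $\|\cdot\|_{U_k}$ is fixed. Hence
\begin{equation}\label{Vk}
\|V_k\|\le C\big(L_k^{-(1+\tau)/\theta}M+t\big),\qquad\|V_k\|_{U_k}\le C\big(L_k^{-1-\tau}M+t\big)
\end{equation}
outside an event of probability at most
$$
\pi_k=C\min\{e^{-\eta'q},2^{-ck}\}.
$$
The first term of the minimum comes from the tail bound in (\ref{k2}). The second comes from the bound for the mean and Markov's inequality, because (\ref{Vk}) has $\tau$ in place of $2\tau$. Note that
$\sum_{k\ge0}\pi_k\le Cqe^{-\eta'q}\le Ce^{-\eta q}$.

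{\it Step 2. Stability of the derivative.}
We have $\E\|S\|\ge M/2$, because $\|v_0\|\le\E\|S\|$. For small $\kappa$, Theorem \ref{cot} with $\delta=1/8$ gives $\|S\|\ge M/4$ outside an event of probability at most $Ce^{-\eta q}$.

Suppose that this bound holds and that (\ref{Vk}) holds for all $k\le m$. The constant in (\ref{Vk}) does not depend on $L_0$. So, for large $L_0$ and small $\kappa$, we get $\|V_k\|\le M/8$ and hence $\|U_k\|\ge M/8$. We now fix $L_0$ and $\kappa$. Put
$$
d_k=L_k^{-1-\tau}+L_m^{-1},\qquad\text{so that}\qquad\sum_{k=0}^mL_kd_k\le C.
$$
Lemma \ref{hol} and (\ref{top}) give, for $0\le k\le m$,
\begin{equation}\label{Jk}
\|J(S)-J_k\|\le Cd_k,\qquad\|J_k-J_{k-1}\|\le Cd_k.
\end{equation}
The second bound follows from the first for $k\ge1$, and from $\|J_0\|\le1$ for $k=0$.

{\it Step 3. Summation by parts.}
For every $i$ we have the identity
\begin{align*}
X_iJ(S)={}&(X_i-X_i^{L_0})J(S)+\sum_{k=0}^{m-1}(X_i^{L_k}-X_i^{L_{k+1}})(J(S)-J_k)\\
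&+X_i^{L_m}(J(S)-J_m)+\sum_{k=0}^mX_i^{L_k}(J_k-J_{k-1}).
\end{align*}
Evaluate it at $v_i$ and take the norm $|\cdot|_{(q)}$. Since $|X_i^{L_k}-X_i^{L_{k+1}}|\le L_{k+1}$, the bounds (\ref{w3}) and (\ref{Jk}) give
$$
[X,J(S)]\le Ct+Ct\sum_{k=0}^{m-1}L_{k+1}d_k+\frac{C}{L_m}N(X^{L_m})+\sum_{k=0}^m[X^{L_k},J_k-J_{k-1}].
$$
The second term is at most $Ct$. By (\ref{k1}) and (\ref{top}), so is the third, outside an event of probability at most $2e^{-\eta'q}$.

By (\ref{ind}), the functional $J_k-J_{k-1}$ is independent of $X^{L_k}$. For a fixed $g\in E^*$ we have $[X^{L_k},g]\le[X,g]$, and $\E[X,g]\le Ct\|g\|$ by (\ref{L2}) and (\ref{w3}). Thus (\ref{w2}) and Markov's inequality give
$$
\Pb\big([X^{L_k},J_k-J_{k-1}]>CL_kt\|J_k-J_{k-1}\|\big)\le\pi_k.
$$
Outside these events, (\ref{Jk}) bounds the last sum by $Ct\sum_{k\le m}L_kd_k\le Ct$. All the excluded events together have probability at most $Ce^{-\eta q}$.
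\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $X'$ be an independent copy of $X$, and let $S'$ be the corresponding sum. Use Lemma \ref{grad}, and apply (\ref{w2}) to $X'$ conditionally on $X$. For $u=Ct$ we obtain
\begin{equation}\label{good}
\Pb\big([X-X',J(S)]>u\big)\le Ce^{-\eta q}.
\end{equation}
For $y\in\R^n$ put
$$
S(y)=v_0+\sum_i\Big(\frac{X_i+X_i'}2+y_i\frac{X_i-X_i'}2\Big)v_i.
$$
Call $z\in\{-1,1\}^n$ {\it good} if $[X-X',J(S(z))]\le u$. Exchanging $X_i$ and $X_i'$ preserves both the joint law and $|X_i-X_i'|$. Therefore $(S(\eps),S(-\eps))$ has the law of $(S,S')$. For the same reason, (\ref{good}) shows that $\eps$ and $-\eps$ are both good with probability at least $1-Ce^{-\eta q}$.

Given $X$ and $X'$, define
$$
G(y)=\max_{z\ \mathrm{good}}J(S(z))\big(S(y)\big),
$$
with $G=0$ if there is no good point. Then $G(z)=\|S(z)\|$ for good $z$, and $G$ satisfies the assumption of Lemma \ref{tal} with $u/2$. Hence $|G(\eps)-G(-\eps)|\le5u$ with conditional probability at least $1-4e^{-q}$. We conclude that
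$$
\Pb\big(\big|\|S\|-\Med\|S\|\big|>5u\big)\le2\Pb\big(\big|\|S\|-\|S'\|\big|>5u\big)\le Ce^{-\eta q}.\qedhere
$$
\end{proof}

In the remaining proofs $t$ and $q$ are no longer fixed, and the $X_i$ need not be normalized.

\begin{proof}[Proof of Corollary \ref{orl}]
Choose $\eta\in(1/A,1-r_*/r)$. Let $\sigma$ be the supremum in (\ref{Lq}); we may assume $0<\sigma<\infty$. Then $W(t)\le(\sigma/t)^{Aq}$, and (\ref{conc}) gives
$$
\E\Big|\frac{\|S\|-\Med\|S\|}{C\sigma}\Big|^q\le1+Cq\int_1^\infty x^{q-1-A\eta q}\,dx=1+\frac C{A\eta-1}.
$$
Replacing the median by the mean costs a factor $2$, which proves (\ref{Lq}). Since $\|Z\|_{\psi_p}$ is equivalent to $\sup_{q\ge1}q^{-1/p}\|Z\|_{L^q}$ with constants depending on $p$ (see \cite[App.~A]{GSS}), (\ref{psi}) follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
We use independent $(L,L^{-r})$-variables. They satisfy $\E|X_i|\ge1$ and $\E|X_i|^r\le2$, so (\ref{mom}) holds with $K=2$. Let $Q_n$ be the number of $i\le n$ with $|X_i|=L$.

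(i) Put $b=\min\{r,s_E\}$ and assume $C\ge1$. By the Maurey--Pisier theorem \cite{MP}, $E$ contains the spaces $\ell_{s_E}^n$ almost isometrically. So we can choose $v_i$ with
$$
|y|_\infty\le\Big\|\sum_{i\le n}y_iv_i\Big\|\le2|y|_b\le2|y|_2.
$$
Then $M\le4n^{1/b}$. Take $t=n^{1/b}$ and $L=6Ct$. We get
$$
\Pb\big(\|S\|>C(M+t)\big)\ge\Pb(Q_n\ge1)\ge\tfrac12nL^{-r}=cn^{1-r/b}.
$$
The Marcinkiewicz--Zygmund inequality gives $\E|f(S)|^r\le C(r)$ for $\|f\|\le1$, so $W(t)\le C(r)n^{-r/b}$. Letting $n\to\infty$, we obtain $\eta\le1-b/r$. In particular $b<r$, and so $b=s_E$.

(ii) It suffices to consider $r=s^2/(s-1)$. Let $S=X$ and $L=n^{1/r}$. Then $Q_n$ converges in law to a Poisson variable $Q$ with mean one, whose median is $1$. Since $L^s=n^{1-1/s}$,
$$
|X|_s-n^{1/s}=\big(n+Q_n(L^s-1)\big)^{1/s}-n^{1/s}
$$
converges in law to $Q/s$. On the other hand, let $|a|_2\le1$. The sum $\sum_ia_i\operatorname{sgn}X_i$ satisfies Hoeffding's inequality, and its difference from $\sum_ia_iX_i$ has variance at most $L^2/n\to0$. Thus $\limsup_nW(t)\le2e^{-t^2/8}$. Inequality (\ref{conc}) would give $\Pb(Q>1+sCt)\le C(2e^{-t^2/8})^\eta$ for all $t>0$. This is false, because $Q$ is not sub-Gaussian.

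(iii) Put $\rho=s(1+1/\theta)$ and equip $\ell_s$ with the equivalent norm
$$
\|y\|=\big(|y|_s^{1+\theta}+|y|_\rho^{1+\theta}\big)^{1/(1+\theta)}.
$$
It has cotype $s$. For $b\in\{s,\rho\}$, the derivative $J_b$ of $|\cdot|_b$ satisfies $\|J_b(y)-J_b(z)\|\le C\min\{1,|y-z|_b/|y|_b\}$ by Lemma \ref{hol}. So the maps $y\mapsto|y|_b^\theta J_b(y)$ are $\theta$-H\"older. Their sum equals $J$ on the unit sphere, and hence the space is $(1+\theta)$-smooth.

We may assume $s<r<\rho$. Take again $S=X$ and $L=n^{1/r}$. If $Q_n=0$, then $\|X\|^{1+\theta}=n^{(1+\theta)/s}+o(L^{1+\theta})$. Otherwise $\|X\|^{1+\theta}\ge n^{(1+\theta)/s}+L^{1+\theta}$. Both events have probabilities bounded away from zero. Since $L=o(n^{1/s})$, the values of $\|X\|$ on them differ by at least
$$
cL^{1+\theta}n^{-\theta/s}=cn^{(1+\theta)(1/r-1/\rho)}\longrightarrow\infty.
$$
As $W(t)\le8/t^2$ for all $n$, inequality (\ref{conc}) cannot hold.
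\end{proof}

\begin{exa}
Let $A_0,\dots,A_n$ be real matrices of the same size, and let $\|\cdot\|_{S_s}$ be the Schatten norm, $1<s<\infty$. Let the $X_i$ be independent and centered, with variance one and $\|X_i\|_{\psi_2}\le K_2$. Then (\ref{mom}) holds for every $r$. For $Z=\|A_0+\sum_iX_iA_i\|_{S_s}$, inequality (\ref{psi}) gives
$$
\|Z-\E Z\|_{\psi_2}\le C(s,K_2)\sup_{|y|_2\le1}\Big\|\sum_iy_iA_i\Big\|_{S_s}.
$$
The constant depends neither on the number of the matrices nor on their size.
\end{exa}

\begin{rem}
For $L^s$ with $1<s<2$, Theorem \ref{main}(a) requires $r>2s/(s-1)$. We do not claim that this threshold, or the range of $\eta$ in Theorem \ref{main}, is optimal. The space $L^1$ is covered only by Theorem \ref{cot}. By \cite{Pis} and Theorem \ref{main}, every superreflexive space has an equivalent norm that satisfies (\ref{conc}) for large $r$. We do not know whether this is true of every space of finite cotype.
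\end{rem}

\end{document}
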